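# A Stability Threshold for Expected-Max Q-Learning with a Learned Proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected-Max Q-Learning (EMaQ) acts by drawing $N$ actions from a proposal distribution and keeping the one its critic prefers. Offline, the proposal is fixed, and $N$ must be large enough to find good actions. Online, the proposal is refit to the selected actions, so the critic's mistakes feed back into later rounds. We show that this loop has a stability threshold at the effective horizon $H=1/(1-\gamma)$, up to a logarithmic factor.

If $N\ge 16H\log N$ and the proposal is refit slowly, a critic error $\eta$ costs $\tilde O(H\eta)$ on average, in arbitrary state and action spaces. The algorithm then recovers the guarantee of offline EMaQ with any number $M$ of samples, in a time logarithmic in $M$.

If $4\le N\le H/2-10$, no error bound that vanishes with $\eta$ holds uniformly over MDPs. For every $\eta>0$ there is a two-action MDP with $O(N^2\log(1/\eta))$ states on which errors of size $\eta$ cause a constant loss in every sufficiently late round, however slowly the proposal is refit.

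## 1 Introduction

Selecting the best of several sampled actions is a common substitute for maximization in large action spaces. Ghasemipour, Schuurmans and Gu (2021) built this step into a Bellman operator, EMaQ. For a fixed proposal, they proved that the operator contracts and that its fixed point improves with the number of samples $N$. They also bounded its suboptimality by a quantity $\Delta(N)$, which they proposed as a measure of difficulty. They asked how large $N$ has to be in practice, and stressed that nearly the same algorithm performs well online.

Their theory does not cover the online use. Once data collection resumes, the proposal is fit to actions that the algorithm itself selected. Related loops drive amortized Q-learning (Van de Wiele et al., 2020), Greedy Actor-Critic (Neumann et al., 2023) and iterated best-of-$N$ distillation (Dong et al., 2023; Sessa et al., 2024).

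Refitting can make a rare good action common. It can also suppress an action that looks slightly worse now and will be needed later. Since the update sees only rankings, a very small critic error suppresses an action as quickly as a large true disadvantage does.

We ask whether an accurate critic is enough to make this loop produce a good policy. For approximate policy iteration and natural policy gradient the answer is yes (Bertsekas and Tsitsiklis, 1996; Agarwal et al., 2021). For EMaQ it depends on $N$. With values in $[0,1]$ and critic error $\eta$, the long-run loss behaves as follows.

| Proposal | Samples | Long-run loss |
|---|---|---|
| Fixed (from Ghasemipour et al.) | any $N$ | at most $H\Delta(N)+2H\eta$ |
| Refit slowly (Theorem 3.2) | $N\ge16H\log N$ | at most $2H\Delta(M)+\tilde O(H\eta)$ for every $M$ |
| Refit (Theorem 3.3) | $4\le N\le H/2-10$ | can be at least $1/32$ for every $\eta>0$ |

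With a learned proposal, the horizon therefore determines how many samples are needed. The quality of the behavior policy affects only the length of training, and does so logarithmically. Below the threshold, online training can permanently spoil a nearly optimal offline policy.

## 2 Background

Consider an MDP with standard Borel state and action spaces, transition kernel $\mathcal P$ and discount $\gamma$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. Write $H=1/(1-\gamma)$. All functions and kernels are measurable, and logarithms are natural.

**Expected-Max Q-Learning.** For a proposal $\mu(a|s)$, the EMaQ operator is
$$\mathcal T^N_\mu Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}\,\mathbb E_{a_1,\dots,a_N\sim\mu(\cdot|s')}\Big[\max_i Q(s',a_i)\Big].$$
It is monotone and a $\gamma$-contraction. Its fixed point is $Q^N_\mu$.

Let $Q^*_\mu$ be the fixed point when the expected maximum is replaced by the $\mu$-essential supremum, and let $V^*_\mu(s)=\operatorname{ess\,sup}_aQ^*_\mu(s,a)$. Define
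$$\Delta(M)=\sup_s\Big\{V^*_\mu(s)-\mathbb E_{a_1,\dots,a_M\sim\mu(\cdot|s)}\max_iQ^*_\mu(s,a_i)\Big\}.$$

Theorem 3.5 of Ghasemipour et al. gives $\|Q^N_\mu-Q^*_\mu\|_\infty\le\gamma H\Delta(N)$. Selecting with a critic within $\eta$ of $Q^N_\mu$ gives up at most $2\eta$ per step. The resulting policy thus loses at most $H\Delta(N)+2H\eta$.

## 3 Expected-Max Q-Learning with a Learned Proposal

### 3.1 The Proposal Update

Fix $N\ge2$ and start from the behavior policy $\mu_0=\mu$. In round $k$ we are given a critic $\hat Q_k$. The policy $\pi_k$ draws $N$ actions from $\mu_k$ and plays the best under $\hat Q_k$, breaking ties uniformly. The proposal is then updated at every state:
$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\pi_k,\qquad 0<\alpha_k\le\tfrac12,\qquad\sum_k\alpha_k=\infty.\tag{1}$$
A constant $\alpha_k$ gives a moving average. The choice $\alpha_k=1/(n_0+k+1)$ models an exact fit to a replay buffer that starts with $n_0$ batches and gains one per round.

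Let $Q_k=Q^N_{\mu_k}$, and let $V_k(s)$ be the expected maximum of $Q_k(s,\cdot)$ over $N$ draws from $\mu_k$. Call the critics **$\eta$-accurate** if $\|\hat Q_k-Q_k\|_\infty\le\eta$ for all $k$. In that case
$$V_k-2H\eta\le V^{\pi_k}\le V_k\le V^*_\mu.\tag{2}$$
The first two inequalities follow by iterating $V_k-2\eta\le\mathbb E_{\pi_k}Q_k\le V_k$. The last holds because $\mu_k\ll\mu$.

We measure time by $t_k=\sum_{i<k}\alpha_i$. A real subscript $t$, $u$ or $v$ refers to the round $k$ whose interval $[t_k,t_{k+1})$ contains it. Time averages thus weight round $k$ by $\alpha_k$.

### 3.2 Dynamic Programming Properties

We first show that values can only fall slowly. The other proofs are in Appendix A.

**Theorem 3.1.** *With $\eta$-accurate critics, $Q_{k+1}\ge Q_k-2H\eta\alpha_k$ and $V_{k+1}\ge V_k-2H\eta\alpha_k$.*

*Proof.* At a given state, draw $a_1,\dots,a_N$ from $\mu_k$. Independently mark each with probability $\alpha_k$. Replace each marked candidate by the $\hat Q_k$-best of itself and $N-1$ fresh draws from $\mu_k$. The resulting $a'_1,\dots,a'_N$ are independent draws from $\mu_{k+1}$.

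A replacement lowers $Q_k$ by at most $2\eta$, and the $Q_k$-best candidate is marked with probability $\alpha_k$. Hence $\mathbb E\max_iQ_k(a_i')\ge V_k-2\eta\alpha_k$, and so $\mathcal T^N_{\mu_{k+1}}Q_k\ge Q_k-2\gamma\eta\alpha_k$. Iterating the operator gives $Q_{k+1}\ge Q_k-2\gamma H\eta\alpha_k$. Both claims follow, since $1+\gamma H=H$. ∎

With exact critics, refitting never hurts. With inexact critics, these small losses could add up over many rounds. Our first main result limits their accumulation when $N$ is large enough.

**Theorem 3.2 (Stability).** *Suppose $N\ge16H\log N$ and $\alpha_k\le1/N$ for all $k$. Let the critics be $\eta$-accurate, with $0<\eta\le1/2$. For every state $s$, integer $M\ge1$ and time $T>0$,*
$$\frac1T\int_0^T\big(V^*_\mu(s)-V^{\pi_t}(s)\big)dt\le2H\Delta(M)+172H\eta\Big(1+\frac HN\log\frac N\eta\Big)+\frac{16H\log(MN/\eta)}{NT}.$$

The algorithm does not depend on $M$. With $\alpha_k=1/N$, the product $NT$ is the number of rounds.

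Suppose optimal actions have probability at least $p$ under $\mu$, so that $\Delta(M)\le e^{-pM}$. A fixed proposal may need about $1/p$ samples, which can be exponential in the action dimension. The learned proposal needs $O(H\log H)$ samples, and its training time grows as $\log(1/p)$.

The middle term is $O(H\eta)$ whenever $\eta\ge N^{-O(1)}$. This order is optimal. In a single state with two rewards that differ by $\eta\le1/H$, an $\eta$-accurate critic can always prefer the worse action.

Our second main result shows that the requirement on $N$ is necessary up to the logarithm.

**Theorem 3.3 (Collapse).** *Let $N\ge4$ and $\alpha_k\to\alpha\in[0,1/2]$. Suppose*
$$\min\{N,\ \alpha^{-1}\log N\}\le H/2-10,$$
*where $0^{-1}=\infty$. For every $0<\eta\le1/100$ there are a two-action MDP with $O(N^2\log(1/\eta))$ states, an initial distribution $\rho$, and a sequence of $\eta$-accurate critics with the following property. Starting from the uniform proposal,*
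$$\mathbb E_{s\sim\rho}\big[V^*_\mu(s)-V^{\pi_k}(s)\big]\ge\frac1{32}\qquad\text{for all sufficiently large }k.$$

The theorem covers every constant step size up to $1/2$, as well as the replay schedule. Its second condition shows that a large $N$ does not help if the proposal is refit too quickly.

These MDPs are easy offline, since $\Delta(N)\le2^{-N}$. The first policy loses at most $H2^{-N}+2H\eta$, and freezing the proposal would preserve that guarantee.

### 3.3 A Threshold for the Number of Samples

Fix either a constant step size at most $1/N$ or the replay schedule with $n_0\ge N$. Let $\mathcal L(\eta)$ be the supremum of
$$\limsup_{T\to\infty}\frac1T\int_0^T\big(V^*_\mu(s)-V^{\pi_t}(s)\big)dt$$
over finite MDPs with discount $\gamma$, behavior policies, states and $\eta$-accurate critics. In a finite MDP, $\Delta(M)\to0$. The two theorems therefore give the following.

**Corollary 3.4.** *If $N\ge16H\log N$, then $\mathcal L(\eta)\to0$ as $\eta\to0$. If $4\le N\le H/2-10$, then $\mathcal L(\eta)\ge1/32$ for every $\eta>0$.*

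### 3.4 The Setting with Function Approximators

Fitted critics are usually accurate only on average. A weaker bound still holds for them. Fix an initial distribution. Let $J(\pi)$ be the value of $\pi$ and $d^\pi$ its normalized discounted occupancy measure. Write $\mathcal R_k=\mathcal T^N_{\mu_k}\hat Q_k-\hat Q_k$ for the EMaQ residual.

**Theorem 3.5.** *Suppose $\alpha_k\le1/N$, and let the critics be arbitrary functions with values in an interval of length $B$. For any policy $\pi$, put $D=\mathbb E_{s\sim d^\pi}\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))$. For $K\ge1$ and $T=t_K$,*
$$\frac1T\int_0^T\big(J(\pi)-J(\pi_t)\big)dt\le\frac{2BH}N\Big(1+\frac DT\Big)+\frac HT\int_0^T\big(\mathbb E_{d^\pi}\mathcal R_t-\mathbb E_{d^{\pi_t}}\mathcal R_t\big)dt.$$

In particular, $\limsup_{\eta\to0}\mathcal L(\eta)\le2H/N$. Among $N\ge4$, the number of samples needed to guarantee a small constant loss is therefore $\Theta(H)$, with no logarithmic gap.

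### 3.5 Intuition for the Threshold

For small steps, a rare action loses log-probability at rate $1$ while it ranks last. It gains at rate $N-1$ while it ranks first. An action suppressed for time $\ell$ thus needs about $\ell/N$ to return.

Suppose an action's value declines for time $\ell$ and then recovers. During the decline, a small error can shift the proposal to a second action of nearly equal value. If that action continues to decline, the state's value follows it for a further $\ell/N$. One state can thus deepen a decline by a factor of about $1+1/N$, while discounting shrinks it by $1-1/H$. The proof of Theorem 3.3 turns this gain into a periodic process.

To prove stability, we measure each value sequence by its largest average decline over a time window. A one-sided John–Nirenberg inequality shows that declines much deeper than this average are exponentially brief. As a result, no state amplifies the average decline by more than $1+O(\log N/N)$.

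## 4 Related Work

**Fixed Proposals.** The operator and the quantity $\Delta$ are due to Ghasemipour et al. (2021). Their appendices on online RL and on updating the proposal motivate (1). Huang et al. (2025) and Sriraman and Block (2026) analyze best-of-$N$ selection under reward error, for a single decision and a fixed proposal.

**Learned Proposals.** Van de Wiele et al. (2020) distill maximizing actions into a proposal. The closest analysis in MDPs is that of Neumann et al. (2023). They prove policy improvement with an exact critic, and a tracking result when the critic changes more slowly than the proposal. Yang et al. (2024) identify the limits of iterated best-of-$N$ for a fixed one-step reward. To our knowledge, neither a global error bound for (1) nor a threshold in $N$ for its existence has appeared before.

**Error Propagation.** Approximate policy iteration has asymptotic loss $O(H^2\eta)$ (Bertsekas and Tsitsiklis, 1996). Williams and Baird (1993) showed that asynchronous policy iteration can cycle because of stale values. In Theorem 3.3, all states are updated together and every critic is accurate for the current proposal.

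**Proof Techniques.** Lemma A.1 uses the relative entropy argument for multiplicative updates, as in Soft-Bayes (Orseau et al., 2017). Its win rate of order $1/N$ parallels results on stable lotteries (Cheng et al., 2020) and multi-player self-play (Cai and Zheng, 2026). Theorem 3.5 combines that lemma with a standard regret decomposition (Even-Dar et al., 2009; Cai et al., 2020). Lemma A.3 is an elementary form of the inequality of John and Nirenberg (1961), whose one-sided theory is developed by Martín-Reyes and de la Torre (1994).

## 5 Conclusion

Refitting the proposal changes the role of $N$ in EMaQ. Offline, the samples compensate for a weak behavior policy. Online, they set how quickly a suppressed action can return. About $H\log H$ samples make this fast enough for discounting to contain critic errors. With fewer than about $H/2$, arbitrarily small errors can produce a permanent loss.

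## A Proofs

We omit the state from the notation when it is fixed.

### A.1 No Action Wins Often

Let $p_k(a)=\mu_k\{a':\hat Q_k(a')<\hat Q_k(a)\}^{N-1}$. This is the probability that $a$ strictly beats $N-1$ independent draws.

**Lemma A.1.** *Suppose $\alpha_i\le1/N$ for all $i$. For arbitrary critics, any action distribution $\nu$ and any $j<k$,*
$$\sum_{i=j}^{k-1}\alpha_i\,\mathbb E_\nu p_i\le\frac2N\big(t_k-t_j+\mathrm{KL}(\nu\|\mu_j)\big).$$

*Proof.* By symmetry among the candidates, $d\pi_i/d\mu_i\ge Np_i$. Therefore
$$\log\frac{d\mu_{i+1}}{d\mu_i}\ge\log(1-\alpha_i)+\log(1+\alpha_iNp_i)\ge(\log2)\,\alpha_i(Np_i-2).$$
The last step uses concavity of the logarithm, $\alpha_i\le1/2$ and $\alpha_iNp_i\le1$. Sum over $i$ and integrate against $\nu$. The left side becomes $\mathbb E_\nu\log(d\mu_k/d\mu_j)$, which is at most $\mathrm{KL}(\nu\|\mu_j)$. Finally, $1/\log2\le2$. ∎

**Proof of Theorem 3.5.** Let $\hat V_k=\mathbb E_{\pi_k}\hat Q_k$. Since $\mathcal R_k+\hat Q_k-\hat V_k=r+\gamma\mathcal P\hat V_k-\hat V_k$, telescoping gives, for any policy $\pi'$,
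$$J(\pi')-\mathbb E\hat V_k(s_0)=H\,\mathbb E_{d^{\pi'}}[\mathcal R_k+\hat Q_k-\hat V_k].$$
Subtract the identity for $\pi_k$ from the one for $\pi$. Under $d^{\pi_k}$, the term $\hat Q_k-\hat V_k$ has mean zero. Pointwise it is at most $Bp_k$. Now sum with weights $\alpha_k$ and apply Lemma A.1 at each state, with $\nu=\pi(\cdot|s)$. ∎

### A.2 Good Actions Take Over

**Lemma A.2.** *Suppose $\alpha_i\le1/N$ and the critics are $\eta$-accurate. If $\mu_j\{Q_j\ge y\}\ge\delta>0$, then for $k>j$ and $\ell=t_k-t_j$,*
$$V_k\ge y-2\eta-4H\eta\ell-\delta^{-2}e^{-(N-2)\ell}.$$

*Proof.* Put $y_i=y-2\eta-2H\eta(t_i-t_j)$ and $q_i=\mu_i\{\hat Q_i<y_i+\eta\}^{N-1}$. Let $\nu$ be $\mu_j$ conditioned on $\{Q_j\ge y\}$. By Theorem 3.1, every action in that set has $\hat Q_i\ge y_i+\eta$, and hence $p_i\ge q_i$. Lemma A.1 gives
$$N\sum_{i=j}^{k-1}\alpha_iq_i\le2\ell+2\log(1/\delta).$$

Let $m_i=\mathbb E(y_i-\max_nQ_i(a_n))_+$, where $a_1,\dots,a_N\sim\mu_i$. Use the coupling from the proof of Theorem 3.1. Consider the event that some marked candidate receives a fresh draw with $\hat Q_i\ge y_i+\eta$. This event is independent of the original candidates, and it fails with probability $(1-\alpha_i(1-q_i))^N$.

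On this event, $\max_nQ_i(a'_n)\ge y_i$. Otherwise the maximum falls by at most $2\eta$, and only if the best candidate was marked. Since $Q_{i+1}-y_{i+1}\ge Q_i-y_i$, we obtain
$$m_{i+1}\le e^{-N\alpha_i(1-q_i)}m_i+2\eta\alpha_i.$$
As $m_j\le1$, this yields $m_k\le\delta^{-2}e^{-(N-2)\ell}+2\eta\ell$. The claim follows from $V_k\ge y_k-m_k$. ∎

### A.3 Deep Declines Are Brief

Let $f$ be a bounded right-continuous step function on $[0,\infty)$, with finitely many jumps on each bounded interval. Define
$$\Phi(f)=\sup_{u<v}\frac1{v-u}\int_u^v\big(f(u)-f(t)\big)_+dt.$$

**Lemma A.3.** *Fix $u<v$ and put $D(t)=\max_{[u,t]}f-f(t)$. If $w:[u,v]\to[0,1]$ has average at most $\varepsilon\in(0,1]$, then*
$$\frac1{v-u}\int_u^vw(t)D(t)\,dt\le\varepsilon\big(1+\log(1/\varepsilon)\big)\Phi(f).$$

*Proof.* Write $\Phi=\Phi(f)$. If $\Phi=0$, then $f$ is nondecreasing and $D=0$, so assume $\Phi>0$. Split $[u,v)$ at the times when the running maximum increases. On each piece $[u',v')$ we have $D(t)=f(u')-f(t)$. For $z\ge0$, set $G(z)=\int_{u'}^{v'}(D(t)-z)_+dt$.

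Let $[c,d)$ be a maximal interval of this piece on which $D>z$. Then $c>u'$ and $f(c-)\ge f(u')-z$. Apply the definition of $\Phi$ to windows that end at $d$ and start just before $c$. In the limit,
$$\int_c^d(D(t)-z)\,dt\le\Phi\,(d-c).$$
Summing over these intervals gives $G(z)\le-\Phi G'(z)$ for almost every $z$. Also $G(0)\le\Phi(v'-u')$. Hence $G(z)\le\Phi e^{-z/\Phi}(v'-u')$.

Sum over the pieces and use $wD\le wz+(D-z)_+$. The average in the lemma is then at most $\varepsilon z+\Phi e^{-z/\Phi}$. Take $z=\Phi\log(1/\varepsilon)$. ∎

### A.4 Stability

**Proof of Theorem 3.2.** The hypothesis implies $N\ge8$. Set
$$\Lambda=\log(N/\eta)\ge1,\qquad L=5\Lambda/N,\qquad\zeta=\eta(1+H\Lambda/N).$$
For $\varepsilon=8/N$, the factor in Lemma A.3 satisfies
$$\varepsilon\big(1+\log(1/\varepsilon)\big)\le\frac{8\log N}N\le\frac1{2H}.\tag{3}$$

**Step 1: the value seldom lags behind a fixed action.** Fix a state. Let $y_t$ be the largest $y$ with $\mu_t\{Q_t\ge y\}\ge\eta/N$. Then $\mu_t\{Q_t>y_t\}\le\eta/N$, so a union bound gives
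$$V_t\le y_t+\eta.\tag{4}$$
The starting times of the rounds containing $t$ and $t+L$ differ by an amount in $[4\Lambda/N,6\Lambda/N]$. Lemma A.2 with $\delta=\eta/N$ therefore gives $V_{t+L}\ge y_t-24\zeta$.

Consequently, if $Q_t(a)>V_{t+L}+26\zeta$, then $Q_t(a)>y_t+2\eta$. Such an action has $p_t(a)\ge(1-\eta/N)^{N-1}\ge1/2$.

Given a time $u$ and a distribution $\nu$, define
$$w(t)=\nu\{a:Q_{t-L}(a)>V_t+26\zeta\}\quad\text{for }t\ge u+L,$$
and $w(t)=0$ on $[u,u+L)$. Rounding $[u,v-L]$ outward to whole rounds adds at most $2/N\le L$ to its length. Lemma A.1 thus gives, for all $v\ge u$,
$$\int_u^vw(t)\,dt\le\frac4N\big(v-u+\mathrm{KL}(\nu\|\mu_u)\big).\tag{5}$$

**Step 2: average declines are small.** Let $\Phi=\sup_s\Phi(t\mapsto V_t(s))\le1$. Since $Q_t=r+\gamma\mathcal PV_t$, Jensen's inequality gives $\Phi(t\mapsto Q_t(s,a))\le\gamma\Phi$ for all $(s,a)$.

Fix a state and a window $[u,v]$ of length $\ell$. By Theorem 3.1,
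$$V_u-V_t\le2H\eta\,(t-u+1/N)\quad\text{for }t\ge u.\tag{6}$$
The right side is at most $12\zeta$ when $t\le u+L$.

Let $\nu$ be $\mu_u$ conditioned on $\{Q_u\ge y_u\}$. Then $\mathrm{KL}(\nu\|\mu_u)\le\Lambda$, and by (4), $V_u\le Q_u(a)+\eta$ for $\nu$-almost every $a$. Splitting the actions as in the definition of $w$ gives, for $t\ge u+L$,
$$(V_u-V_t)_+\le\mathbb E_\nu(Q_u-Q_{t-L})_++27\zeta+w(t)(V_u-V_t)_+.$$
Averaging over the whole window,
$$\frac1\ell\int_u^v(V_u-V_t)_+dt\le\gamma\Phi+27\zeta+\frac1\ell\int_u^vw(t)(V_u-V_t)_+dt.$$

We bound the last term in three cases.

- If $\ell\le L$, it is zero.
- If $L<\ell\le\Lambda$, then (5) and (6) bound it by $\ell^{-1}(8\Lambda/N)(4H\eta\ell)\le32\zeta$.
- If $\ell>\Lambda$, then $w$ has average at most $8/N$ by (5). Lemma A.3 and (3) bound it by $\Phi/(2H)$.

Taking the supremum over states and windows gives $\Phi\le(\gamma+\frac1{2H})\Phi+59\zeta$. Hence
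$$\Phi\le118H\zeta.\tag{7}$$

**Step 3: the loss is small.** Write $X_t=V^*_\mu-V_t\in[0,1]$ and $E=\sup_s\frac1T\int_0^TX_t(s)\,dt$. At a fixed state, let $\nu$ be the law of the $Q^*_\mu$-best of $M$ draws from $\mu$. Then $\mathrm{KL}(\nu\|\mu)\le\log M$ and $\mathbb E_\nu Q^*_\mu\ge V^*_\mu-\Delta(M)$.

Define $w$ with this $\nu$ and $u=0$. Since $Q_t\le Q^*_\mu\le V^*_\mu$ holds $\nu$-almost everywhere, for $t\ge L$ we have
$$X_t\le\Delta(M)+\gamma\,\mathbb E_\nu\mathcal PX_{t-L}+26\zeta+w(t)X_t.\tag{8}$$

Decompose $X_t=\underline X_t+D(t)$, where $\underline X_t=\min_{u\le t}X_u$ and $D(t)=\max_{u\le t}V_u-V_t$. Each set $\{t:\underline X_t>z\}$ is an initial interval. Apply (5) to its intersection with $[0,T]$ and integrate over $z\in[0,1]$:
$$\int_0^Tw(t)\underline X_t\,dt\le\frac4N(TE+\log M).$$

For the other part, split $w$ into the fraction $T/(T+\log M)$ of itself and the remainder. By (5), the first piece has average at most $4/N$, and the second has integral at most $4\log M/N$. Lemma A.3, (3), (7) and $D\le1$ give
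$$\int_0^Tw(t)D(t)\,dt\le59\zeta T+\frac{4\log M}N.$$

Integrate (8), use $X_t\le1$ on $[0,L)$, and take the supremum over states:
$$E\le\Big(\gamma+\frac4N\Big)E+\Delta(M)+85\zeta+\frac{5\Lambda+8\log M}{NT}.$$
We have $1-\gamma-4/N\ge1/(2H)$. Solving for $E$ and adding the term $2H\eta\le2H\zeta$ from (2) proves the theorem. ∎

### A.5 Collapse

**Proof of Theorem 3.3.** We build states whose losses follow sawtooth waves. Each stage of the construction doubles the period and increases the amplitude.

**Step 1: the motion of a two-action proposal.** Suppose the critic strictly prefers an action of mass $x$. An update with step size $\beta$ raises its log-odds by $\beta\,c(x,\beta)$, where
$$\beta\,c(x,\beta)=\log\Big(1+\beta\sum_{j=1}^{N-1}(1-x)^j\Big)-\log\Big(1-\beta\big(1-(1-x)^{N-1}\big)\Big).$$
If the critic ties the two actions, nothing moves. The function $c$ extends to a continuous, strictly positive function on $[0,1]\times[0,1/2]$. It is therefore bounded above and away from zero. Put
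$$c_\uparrow=c(0,\alpha)=\frac{\log(1+\alpha(N-1))}\alpha,\qquad c_\downarrow=c(1,\alpha)=\frac{-\log(1-\alpha)}\alpha,\qquad\kappa=\frac{c_\downarrow}{c_\uparrow}.$$
At $\alpha=0$ these speeds are $N-1$ and $1$.

The ratio $\kappa$ increases with $\alpha$ and decreases with $N$, so $\kappa\le\log2/\log2.5<0.76$. Also $1/\kappa\le\min\{N-1,\alpha^{-1}\log N\}$. Set $m=\lceil1/\kappa\rceil+9$. Then $10\le m\le\min\{H/2,N+8\}$. Moreover $m>1/\kappa+2/(1-\kappa)$, which rearranges to
$$m-1>\kappa m+1/\kappa.\tag{9}$$

**Step 2: the MDP.** There is an absorbing sink with reward zero, and an absorbing goal. Every state except the sink pays $1-\gamma$. We call $1-V$ and $1-Q$ *losses*. Suppose an action reaches a state of loss $x$ with probability $p$, the sink with probability $q$, and the goal otherwise. Its loss is then $\gamma(px+q)$.

Let $A=1/10$, $\theta=e^{-A/m}$, $\lambda=\gamma\theta$ and $g=2\lambda^m$. Since $H\ge20$, we have $\gamma^m\ge(1-1/H)^{H/2}\ge0.59$, and so $g\ge1.05$. Let $n^*=O(\log(1/\eta))$ be the least integer with $Ag^{-n^*}\le\eta/3$. For $0\le n\le n^*$, put
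$$A_n=Ag^{n-n^*},\qquad d_n=2^n,\qquad P_n=md_n,\qquad\sigma_n=A_n/P_n.$$
Note that $\sigma_{n+1}=\lambda^m\sigma_n$.

We define states $S_{n,j}$ for $0\le j<m$, reading the second index modulo $m$. Each $S_{0,j}$ is the goal. To build $S_{n+1,j}$, set $Y_0=S_{n,2j}$ and add new states $Y_1,\dots,Y_m$. The state $Y_i$ has two actions.

- **Keep** reaches $Y_{i-1}$ with probability $\theta$.
- **Extend** reaches $S_{n,2j+i}$ with probability $\theta\lambda^{i-1}$, and the sink with probability $\theta\lambda^{i-1}iA_n/m$.

All remaining probability goes to the goal. These are valid distributions, because $\theta\lambda^{i-1}(1+iA_n/m)\le\theta^ie^{iA/m}=1$. Set $S_{n+1,j}=Y_m$.

There are $m^2n^*+2$ states. Always playing Keep avoids the sink, so $V^*_\mu=1$ at every other state.

**Step 3: the target waves.** Introduce a large parameter $R$ and the slow time $\tau_k=t_k/R$. The critics will depend on $R$. Say that a sequence $x_k$ *tracks* a periodic function $\phi$ if, for every small $\omega>0$,
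$$\limsup_{R\to\infty}\ \limsup_{k\to\infty}|x_k-\phi(\tau_k)|\le\eta/3.$$
Here the inner limit runs over those $k$ for which $\tau_k$ is at distance at least $\omega$ from the jumps of $\phi$. We show by induction that
$$1-V_k(S_{n,j})\quad\text{tracks}\quad\sigma_n\big((\tau-jd_n)\bmod P_n\big).\tag{10}$$
For $n=0$, the loss is zero and the target is at most $A_0\le\eta/3$.

For the induction step, write $P=P_n$ and $d=d_n$, and move the origin of slow time to $2jd$. Define the $2P$-periodic functions
$$\phi_i(\tau)=\begin{cases}\tau,&0\le\tau<P+id,\\ \tau-P,&P+id\le\tau<2P,\end{cases}\qquad\psi_i(\tau)=id+\big((\tau-id)\bmod P\big).$$
Then $\phi_0(\tau)=\tau\bmod P$ and $\phi_m(\tau)=\tau\bmod2P$. It suffices to show, by induction on $i$, that the loss of $Y_i$ tracks $\sigma_n\lambda^i\phi_i$. The case $i=0$ is (10).

By the two induction hypotheses, the losses of Keep and Extend at $Y_i$ track $\sigma_n\lambda^i\phi_{i-1}$ and $\sigma_n\lambda^i\psi_i$. Over one period these functions compare as follows.

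| Interval | Keep: $\phi_{i-1}$ | Extend: $\psi_i$ | Target: $\phi_i$ |
|---|---|---|---|
| $I_1=[0,id)$ | $\tau$ | $\tau+P$ | $\tau$ |
| $I_2=[id,P+(i-1)d)$ | $\tau$ | $\tau$ | $\tau$ |
| $I_3=[P+(i-1)d,P+id)$ | $\tau-P$ | $\tau$ | $\tau$ |
| $I_4=[P+id,2P)$ | $\tau-P$ | $\tau-P$ | $\tau-P$ |

We therefore need the proposal to concentrate on Keep during $I_1$ and on Extend during $I_3$.

**Step 4: the critic.** At $Y_i$, let
$$Z=\frac1R\log\frac{\mu_k(\text{Extend})}{\mu_k(\text{Keep})},\qquad Z^\circ=c_\uparrow d.$$
The critic equals $Q_k$ plus a bonus $\eta$ on one action. Extend receives the bonus if $\tau_k\in I_2$ modulo $2P$ and $Z<Z^\circ$. Otherwise Keep receives it. These critics are $\eta$-accurate.

Fix a small $\omega$, and take $R$ and then $k$ large. Outside the $\omega$-neighborhoods of the interval endpoints, both action losses are within less than $\eta/2$ of the functions they track. By the table, the critic then strictly prefers the action with the bonus.

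By Step 1, $Z$ always moves at bounded speed in slow time. Outside these neighborhoods it moves toward the preferred action, at a speed bounded away from zero. So each period contains only $O(\omega)$ time that is near an endpoint or has $|Z|<\omega$. At all other times, the speed tends uniformly to $c_\uparrow$ when $Z$ moves toward zero, and to $c_\downarrow$ when it moves away. Below, $o(1)$ denotes an error per period that vanishes as $k\to\infty$, $R\to\infty$ and $\omega\to0$, in that order.

Above $Z^\circ$, Keep always has the bonus. Hence eventually $Z\le Z^\circ+o(1)$ at all times. Define the time needed to climb to $Z^\circ$:
$$h(Z)=\begin{cases}(Z^\circ-Z)/c_\downarrow,&Z\ge0,\\ d/\kappa-Z/c_\uparrow,&Z<0.\end{cases}$$

Consider $I_3$, $I_4$ and the following $I_1$, of total length $P+d$. On this stretch, $h$ grows at rate $1/\kappa$ while $Z>0$, which lasts at most $d+o(1)$. Afterwards it grows at the smaller rate $\kappa$. Its total increase is at most $d/\kappa+\kappa P+o(1)$.

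The interval $I_2$ has length $P-d$. There, $h$ falls at rate $1$ until $Z$ reaches $Z^\circ$, after which $Z$ stays within $o(1)$ of $Z^\circ$. By (9), $P-d$ exceeds $d/\kappa+\kappa P$ by a fixed margin. After finitely many periods, every copy of $I_2$ therefore ends with $Z=Z^\circ+o(1)$.

From that point, up to $o(1)$, $Z$ falls at speed $c_\uparrow$ and reaches zero at the end of $I_3$. It then falls at speed $c_\downarrow$ until the end of the next $I_1$.

**Step 5: the value follows the target.** The value $V_k(Y_i)$ is a convex combination of its two action values. When $Z$ is bounded away from zero, the weight of the minority action is at most $Ne^{-R|Z|}$, which tends to zero. Every continuity point of $\phi_i$ falls under one of three cases.

- In the interior of $I_2$, both $\phi_{i-1}$ and $\psi_i$ are continuous and equal $\phi_i$.
- Near a point of $I_3$, including its left endpoint, $Z$ is positive and bounded away from zero. There $\psi_i$ is continuous and equals $\phi_i$.
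- Near any other continuity point, including $id$, $Z$ is negative and bounded away from zero. There $\phi_{i-1}$ is continuous and equals $\phi_i$.

By compactness, the loss of $Y_i$ tracks $\sigma_n\lambda^i\phi_i$. This completes both inductions and proves (10).

**Step 6: the loss persists.** Let $\rho$ be uniform on the states $S_{n^*,j}$. At any time, their $m$ targets are $(A/m)(r+x)$ for $r=0,\dots,m-1$ and some $x\in[0,1)$. With $\omega=1/4$, at most one target is within $\omega$ of a jump. Discard that state, whose loss is nonnegative. Then (10) gives
$$\liminf_{R\to\infty}\ \liminf_{k\to\infty}\mathbb E_\rho[1-V_k]\ge A\,\frac{(m-1)(m-2)}{2m^2}-\frac\eta3\ge0.036-\frac1{300}>\frac1{32}.$$
Fix a sufficiently large $R$. Since $V^{\pi_k}\le V_k$ by (2), the theorem follows. ∎

## B Laundry List

- A logarithmic gap remains in Corollary 3.4. Theorem 3.3 does not cover $N\in\{2,3\}$ or step sizes above $1/2$.
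- Update (1) is exact and is applied at every state. It omits sampling error, error in fitting the generative model, and the temperature used in online EMaQ. The results concern optimization and do not bound the cost of exploration.
- Theorem 3.2 controls the time-averaged loss. It does not control every individual round.
- The errors in Theorem 3.3 are worst-case, as in the classical theory of approximate policy iteration. We do not claim that independent noise causes the same collapse, or that it occurred in the experiments of Ghasemipour et al.
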